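# A One-Inequality Proof of Reward Robustness for State Entropy Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ashlag et al. showed that the state-entropy regularized return of a policy equals, up to a constant, its worst-case return over a log-sum-exp set of rewards. Their proof combines the Karush–Kuhn–Tucker (KKT) conditions with the conjugacy of entropy and log-sum-exp. We prove the theorem with one substitution and one use of $\log x\le x-1$, as in the classical proof of Gibbs' inequality. No optimization or duality theorem is invoked. The argument covers every temperature, budget and policy, including policies that leave states unvisited. It also identifies all worst-case rewards, which corrects the formula printed in the original statement. Finally, we show that the one inequality we use is already implied by the two-state case of the theorem.

## 1 Introduction

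Entropy bonuses in reinforcement learning (RL) can be read as protection against an adversary who alters the reward [3, 4, 5, 8]. Ashlag, Koren, Mutti, Derman, Bacon and Mannor [1] established this reading for the entropy of the state distribution. Their main result, Theorem 3.1, gives an explicit uncertainty set whose robust return is the regularized return minus a constant. Their guarantee under transition uncertainty is derived from it.

The proof in [1] treats the adversary's problem as a convex program. It checks strict feasibility, argues that the constraint is active, differentiates a Lagrangian and solves for the multiplier. It then quotes the conjugate of log-sum-exp and rescales to reach general temperatures. Recent work still follows [1] for this step [10]. How much of this machinery does the result need?

Intuitively, the adversary has one unit of effort to divide among the states. Spending $q(s)$ at state $s$ lowers the reward there by $\epsilon+\alpha\log(Sq(s))$. The damage is logarithmic in the effort, so the best division matches the agent's visitation frequencies. Once the problem is written in terms of $q$, one line verifies this.

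Our contributions are the following.

- Section 3 gives the short proof and its consequences.
  - In Section 3.1, we obtain the robust return and all worst-case rewards from a single chain of inequalities. The same chain handles policy entropy, state-action entropy and continuous spaces.
  - In Section 3.2, we recover the lower bound of [1] under kernel uncertainty.
- Section 4 examines the limits of the statement and of the simplification.
  - We record three corrections that the printed statement requires (Section 4.1).
  - We show that no weaker property of the logarithm would suffice (Section 4.2).

The inequality step is not new. It is the textbook argument for Gibbs' inequality and the source coding converse [6, Ch. 3], and we do not claim to shorten that argument. Our contribution is to show that, after one substitution, it is the entire proof. Section 5 discusses earlier work, and Appendix A contains the proofs.

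## 2 Preliminaries

We keep the notation of [1].

**Notation.** For a distribution $\mu$ on a finite set $\mathcal Z$, let $\mathcal H_{\mathcal Z}(\mu)=-\sum_z\mu(z)\log\mu(z)$, with $0\log0=0$. For $u\in\mathbb R^{\mathcal Z}$, let $\mathrm{LSE}_{\mathcal Z}(u)=\log\sum_z e^{u(z)}$. The only inequality we need is

$$
\log x\le x-1\quad(x>0),\qquad\text{with equality only at }x=1. \tag{1}
$$

It holds because $x-1-\log x=\int_1^x(1-1/t)\,dt$.

**Standard RL.** Consider a Markov decision process $(\mathcal S,\mathcal A,P,r,\gamma)$ with $S$ states, $A$ actions, discount $\gamma\in[0,1)$ and a fixed initial distribution. A policy $\pi$ has state distribution and occupancy

$$
d(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s\mid\pi,P),\qquad \rho(s,a)=d(s)\pi(a\mid s).
$$

Let $\mathcal S_+=\{s:d(s)>0\}$ be the set of visited states. For a reward $f:\mathcal S\times\mathcal A\to\mathbb R$, put $f^\pi(s)=\sum_a\pi(a\mid s)f(s,a)$. Its return is $\mathbb E_\rho[f]=\sum_s d(s)f^\pi(s)$.

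**Robust RL.** Given a temperature $\alpha>0$ and a budget $\epsilon\in\mathbb R$, the adversary picks a reward from

$$
\tilde{\mathcal R}^\pi(\epsilon,\alpha)=\Big\{\tilde r\;\Big|\;\mathrm{LSE}_{\mathcal S}\Big(\frac{r^\pi-\tilde r^\pi}{\alpha}\Big)\le\frac\epsilon\alpha+\log S\Big\}.
$$

We call these rewards *feasible*. The robust return is the infimum of $\mathbb E_\rho[\tilde r]$ over feasible rewards. A *worst-case reward* is a feasible reward that attains it.

**Entropy-regularized RL.** The state-entropy regularized return is $\mathbb E_\rho[r]+\alpha\mathcal H_{\mathcal S}(d)$. Subtracting a constant that does not depend on the policy gives

$$
V:=\mathbb E_\rho[r]+\alpha\big(\mathcal H_{\mathcal S}(d)-\log S\big)-\epsilon .
$$

## 3 Robustness from a Single Inequality

We treat reward uncertainty first and then apply the same calculation to the transition kernel.

### 3.1 Reward-Robustness

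The following is Theorem 3.1 of [1], with a complete description of the worst-case rewards.

**Theorem 3.1.** *For every policy $\pi$, every $\alpha>0$ and every $\epsilon\in\mathbb R$,*

$$
\inf_{\tilde r\in\tilde{\mathcal R}^\pi(\epsilon,\alpha)}\mathbb E_\rho[\tilde r]=\mathbb E_\rho[r]+\alpha\big(\mathcal H_{\mathcal S}(d)-\log S\big)-\epsilon . \tag{2}
$$

*The infimum is attained if and only if every state is visited. In that case, the worst-case rewards are exactly those with*

$$
\tilde r^\pi(s)=r^\pi(s)-\epsilon-\alpha\log\big(S\,d(s)\big)\qquad\text{for all }s. \tag{3}
$$

The proof (Appx. A.1) writes an arbitrary reward in the form (3), with a positive vector $q$ in place of $d$. Feasibility becomes $\sum_s q(s)\le1$. By (1), the return then exceeds $V$ by at least $\alpha(1-\sum_s q(s))$.

Table 1 compares this with the original proof. One could also drop the KKT step of [1] and keep the conjugacy formula. That would leave the work inside the quoted formula, whose usual proof passes through a softmax normalization and the nonnegativity of relative entropy. Here $q$ is never normalized, because the constraint is already the bound that the calculation needs.

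| Task | Proof in [1] | Proof here |
|---|---|---|
| Handle the constraint | Convexity, strict feasibility, KKT, solving for the multiplier | Rewrite it as $\sum_s q(s)\le1$ |
| Compute the value | Quoted conjugate of log-sum-exp | Inequality (1) |
| Find worst-case rewards | Check a candidate against stationarity | Equality case of (1), which gives all of them |
| General $\alpha$ | Final rescaling | No separate step |
| Unvisited states | Stationarity equation has no solution | Let $q\to d$ |

*Table 1: The steps of the two proofs of Theorem 3.1.*

The robust returns for the other two regularizers in [1, Table 1] follow in the same way. Write $\Delta r=r-\tilde r$, $\Delta r_s=\Delta r(s,\cdot)$ and $\pi_s=\pi(\cdot\mid s)$.

**Corollary 3.2.** *Let $\pi,\alpha,\epsilon$ be as in Theorem 3.1.*

*(a) Subject to $\mathrm{LSE}_{\mathcal S\times\mathcal A}(\Delta r/\alpha)\le\epsilon/\alpha+\log(SA)$,*

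$$
\inf_{\tilde r}\mathbb E_\rho[\tilde r]=\mathbb E_\rho[r]+\alpha\big(\mathcal H_{\mathcal S\times\mathcal A}(\rho)-\log(SA)\big)-\epsilon .
$$

*(b) Subject to $\mathbb E_{s\sim d}[\mathrm{LSE}_{\mathcal A}(\Delta r_s/\alpha)]\le\epsilon/\alpha+\log A$,*

$$
\inf_{\tilde r}\mathbb E_\rho[\tilde r]=\mathbb E_\rho[r]+\alpha\big(\mathbb E_{s\sim d}[\mathcal H_{\mathcal A}(\pi_s)]-\log A\big)-\epsilon .
$$

See Appx. A.2 for the proof. Ashlag et al. also remark that their results carry over to continuous spaces. Appx. A.5 gives explicit hypotheses under which our proof of Theorem 3.1 does so.

### 3.2 Lower Bound under Kernel Uncertainty

Let $\tilde d$ and $\tilde\rho$ be the state distribution and occupancy of $\pi$ under a second kernel $\tilde P$. The next result is Theorem 3.3 of [1].

**Corollary 3.3.** *Suppose that $r>0$, that $\tilde d>0$ on $\mathcal S_+$, and that*

$$
\alpha\log\Big(\frac1S\sum_{s\in\mathcal S_+}\big(d(s)/\tilde d(s)\big)^{1/\alpha}\Big)\le\epsilon .
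$$

*Then*

$$
\mathbb E_{\tilde\rho}[r]\ge\exp\Big(\mathbb E_\rho[\log r]+\alpha\big(\mathcal H_{\mathcal S}(d)-\log S\big)-\epsilon\Big).
$$

Both positivity conditions are implicit in [1]: the first defines $\log r$, and the second keeps the constraint finite. As in [1, 5], the proof (Appx. A.3) regards the log-likelihood ratio as a perturbation of $\log r$. It uses (1) twice.

## 4 Limitations

We first explain where Theorem 3.1 departs from the printed statement, and then ask whether the proof could rest on less.

### 4.1 Three Corrections to the Printed Statement

The printed statement fails without the following adjustments. None of them affects the interpretation given in [1].

**Normalization.** The definition of $d$ in [1] omits the factor $1-\gamma$, although the proof there treats $d$ as a probability vector. The factor is needed. Without it, take $S=A=1$, $\gamma=1/2$, $r=0$ and $\alpha=\epsilon=1$. The two sides of (2) are then $-2$ and $-1-2\log2$.

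**The worst-case reward.** For positive $d$ and $\pi$, the reward printed in [1, Theorem 3.1] is

$$
r(s,a)-\frac{\log d(s)}{A\,\pi(a\mid s)}-\epsilon .
$$

Its return is $\mathbb E_\rho[r]+\mathcal H_{\mathcal S}(d)-\epsilon$. For uniform $d$, this exceeds $V$ by $\log S$. The formula belongs to the intermediate problem in their proof, before the final rescaling. The rescaled version is

$$
r(s,a)-\frac{\alpha\log d(s)}{A\,\pi(a\mid s)}-\alpha\log S-\epsilon ,
$$

which satisfies (3) and is therefore a worst-case reward. So is the simpler reward $r(s,a)-\epsilon-\alpha\log(Sd(s))$, which is also defined for deterministic policies.

**Attainment.** Ashlag et al. write a minimum in (2). When a state is unvisited, the value is still correct, but no real-valued reward attains it. If rewards may equal $+\infty$ at unvisited states, with $0\cdot\infty=0$ and $e^{-\infty}=0$, the simpler reward above attains it for every policy.

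### 4.2 The Scalar Inequality Cannot Be Weakened

By (5) in Appx. A.1, the two-state case of Theorem 3.1 implies that $\sum_s d(s)\log(q(s)/d(s))\le0$ for all positive distributions $d,q$ on two points. Every such $d$ occurs, as the initial distribution with $\gamma=0$. The next proposition determines which functions could replace the logarithm here.

**Proposition 4.1.** *For any function $\ell:(0,\infty)\to\mathbb R$, the following are equivalent.*

*(i) $\sum_s d(s)\,\ell(q(s)/d(s))\le0$ for all positive distributions $d,q$ on two points.*

*(ii) There is $\lambda\in\mathbb R$ such that $\ell(x)\le\lambda(x-1)$ for all $x>0$.*

The proof (Appx. A.4) is the standard supporting-line argument. For $\ell=\log$, the derivative at $1$ forces $\lambda=1$, so (ii) is the inequality in (1). Any proof of the theorem therefore establishes the one inequality that ours uses. This concerns the ingredients of a proof and is not a formal lower bound on its length.

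## 5 Related Works

**Robust RL and regularization.** The closest work is [1], which is the source of the uncertainty sets and of the guarantees reproved here. Eysenbach and Levine [5] proved a policy-entropy analogue at unit temperature for policies with full support. Husain et al. [8] treat general concave objectives through Fenchel duality and a minimax theorem. Brekelmans et al. [3] use convex conjugates for KL and $\alpha$-divergence regularizers. Their KL constraint is a sum of exponentials bounded by one, like our constraint on $q$. Liu et al. [10] derive policy-entropy and KL versions following [1]. The convex-analytic approach [2] applies to many regularizers, whereas our argument is tailored to entropy.

**Coding and log-loss games.** The condition $\sum_s q(s)\le1$ is Kraft's inequality for the real code lengths $-\log q(s)$. Combining it directly with (1) is the classical proof that entropy bounds expected code length [6, Ch. 3]. Pólya's proof of the weighted arithmetic–geometric mean inequality uses the same tangent line [11, Ch. 2]. The view of entropy as the value of a log-loss game is developed by Topsøe [12] and by Grünwald and Dawid [7]. In RL, Eysenbach and Levine [4] define an adversary through the rewards $r-\log q(a\mid s)$, and Lee et al. [9] set a policy against a state density model. Our substitution is the state analogue of the parametrization in [4], applied to the whole uncertainty set of [1].

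## 6 Conclusion

The reward-robustness theorem for state entropy regularization follows from a substitution and the inequality $\log x\le x-1$. The equality case describes every worst-case reward and shows when none exists. The same calculation gives the companion results for policy entropy, state-action entropy, kernel uncertainty and continuous spaces.

## A Proofs

### A.1 Proof of Theorem 3.1

Given a reward $\tilde r$, define $q:\mathcal S\to(0,\infty)$ by

$$
\tilde r^\pi(s)=r^\pi(s)-\epsilon-\alpha\log\big(Sq(s)\big). \tag{4}
$$

Every positive $q$ arises in this way, from the reward $r(s,a)-\epsilon-\alpha\log(Sq(s))$. Since $e^{(r^\pi-\tilde r^\pi)/\alpha}=Se^{\epsilon/\alpha}q$, the reward $\tilde r$ is feasible exactly when $\sum_s q(s)\le1$.

For feasible $\tilde r$, average (4) over $d$ and apply (1) with $x=q(s)/d(s)$:

$$
\frac{\mathbb E_\rho[\tilde r]-V}{\alpha}
=-\sum_{s\in\mathcal S_+}d(s)\log\frac{q(s)}{d(s)}
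\;\ge\;\sum_{s\in\mathcal S_+}\big(d(s)-q(s)\big)\;\ge\;0 . \tag{5}
$$

Equality holds throughout exactly when $q=d$ on $\mathcal S_+$. If $\mathcal S_+=\mathcal S$, this choice is feasible, which proves (2) and (3).

Otherwise equality is impossible, because it leaves no mass for the positive values of $q$ outside $\mathcal S_+$. For $0<\eta<1$, the feasible choice $q=(1-\eta)d+\eta/S$ makes the left side of (5) at most $-\log(1-\eta)$. Letting $\eta\to0$ proves (2). ∎

*Remark.* Ashlag et al. take $\epsilon>0$ and also mention the side condition that $\tilde r(s,a)\le r(s,a)$ for some pair $(s,a)$. Imposing it changes nothing. All the optimal and approximating rewards above have $\sum_s q(s)=1$. Hence $Sq(s)\ge1$ at some state, where (4) gives $\tilde r^\pi(s)<r^\pi(s)$.

### A.2 Proof of Corollary 3.2

Appx. A.1 uses only that $d$ is a distribution on a finite set and that $\tilde r^\pi$ ranges over all real vectors on that set. Replacing $(\mathcal S,d,r^\pi,\tilde r^\pi)$ by $(\mathcal S\times\mathcal A,\rho,r,\tilde r)$ proves (a).

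For (b), put $b(s)=\alpha\,\mathrm{LSE}_{\mathcal A}(\Delta r_s/\alpha)-\alpha\log A$, so the constraint reads $\mathbb E_d[b]\le\epsilon$. Apply Appx. A.1 on the set $\mathcal A$, with distribution $\pi_s$ and budget $b(s)\in\mathbb R$:

$$
\tilde r^\pi(s)\ge r^\pi(s)+\alpha\big(\mathcal H_{\mathcal A}(\pi_s)-\log A\big)-b(s).
$$

Averaging over $d$ gives the lower bound. Conversely, for $0<\eta<1$, the reward

$$
\tilde r(s,a)=r(s,a)-\epsilon-\alpha\log\big((1-\eta)A\,\pi(a\mid s)+\eta\big)
$$

has $b\equiv\epsilon$. Its return exceeds the bound by at most $-\alpha\log(1-\eta)$, which tends to $0$ with $\eta$. ∎

### A.3 Proof of Corollary 3.3

Let $B$ be the exponent in the claimed bound. For $s\in\mathcal S_+$, set

$$
q(s)=\frac{e^{-\epsilon/\alpha}}{S}\Big(\frac{d(s)}{\tilde d(s)}\Big)^{1/\alpha},\qquad
f(s,a)=\log\frac{r(s,a)\,\tilde d(s)}{d(s)}=\log r(s,a)-\epsilon-\alpha\log\big(Sq(s)\big).
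$$

The hypothesis says that $\sum_{s\in\mathcal S_+}q(s)\le1$. The chain (5) involves only $\mathcal S_+$, so with nominal reward $\log r$ it gives $\mathbb E_\rho[f]\ge B$. Discard the states outside $\mathcal S_+$ and apply (1) with $x=e^{f-B}$:

$$
\mathbb E_{\tilde\rho}[r]\ge\mathbb E_\rho[e^f]\ge e^B\,\mathbb E_\rho[1+f-B]\ge e^B .
$$

This is the claim. ∎

### A.4 Proof of Proposition 4.1

If (ii) holds, the sum in (i) is at most $\lambda\sum_s(q(s)-d(s))=0$.

Assume (i). Taking $q=d$ gives $\ell(1)\le0$. For $0<y<1<x$, the vectors

$$
d=\Big(\frac{1-y}{x-y},\ \frac{x-1}{x-y}\Big),\qquad q=(x\,d_1,\ y\,d_2)
$$

are positive distributions. For this pair, (i) rearranges to

$$
\frac{\ell(x)}{x-1}\le\frac{\ell(y)}{y-1}.
$$

Thus $\lambda=\sup_{x>1}\ell(x)/(x-1)$ is finite, and it is at most $\ell(y)/(y-1)$ for every $y\in(0,1)$. Multiplying out gives (ii) on both sides of $1$. ∎

### A.5 Continuous spaces

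Let $\nu$ be a $\sigma$-finite measure on $\mathcal S$, and let $d$ be a probability density with $\int d\,|\log d|\,\mathrm d\nu<\infty$. Define entropy and log-sum-exp by integration against $\nu$. Put $S=\nu(\mathcal S)$ if this is finite, and let $S$ be any positive constant otherwise. Require all rewards to be measurable, integrable under $\rho$, and integrable under every $\pi(\cdot\mid s)$. Then Theorem 3.1 holds, with statements about all states read $\nu$-almost everywhere.

Indeed, (4) makes $\log q$ integrable under $d$, and feasibility becomes $\int q\,\mathrm d\nu\le1$. So (5) and its equality case hold with integrals in place of sums. For the approximation, take $q=(1-\eta)d+\eta h$, where $h$ is a bounded positive probability density; one exists by $\sigma$-finiteness. Since

$$
(1-\eta)d\le q\le\max(d,\sup h),
$$

the function $\log q$ is integrable under $d$. The corresponding reward is therefore feasible, and its return exceeds $V$ by at most $-\alpha\log(1-\eta)$. ∎
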